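\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cg}{\mathsf{C}}

\begin{document}

\title{Secret Writing on Dirty Paper: A Coupling View}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
El-Halabi, Liu, Georghiades, and Shamai determined, to within half a bit, the secrecy capacity (under weak secrecy) of the degraded Gaussian wiretap channel with Gaussian interference known non-causally at the transmitter. We give a short proof of their theorem, for all channel parameters. The transmitter uses an ordinary wiretap code and couples its codeword with the interference, so that reliability and secrecy are exactly what they would be without interference. A single entropy estimate then bounds both the information leakage and the transmit power. No covering lemma is needed, and the only coding theorem used is Shannon's theorem for the Gaussian channel. The same viewpoint gives the secrecy capacity of the linear deterministic model with a code of block length one.
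\end{abstract}

\begin{IEEEkeywords}
Coupling, dirty-paper coding, side information, transportation inequality, wiretap channel
\end{IEEEkeywords}

\section{Introduction}
A transmitter that knows the channel state in advance can fit its codeword to that state \cite{GP}. The best-known example is Costa's dirty-paper channel \cite{Cos}, on which known Gaussian interference causes no loss of capacity.

Mitrpant, Vinck, and Luo \cite{MVL} and Chen and Vinck \cite{CV} added an eavesdropper to this model and obtained achievable rates by double binning. For a degraded eavesdropper, El-Halabi, Liu, Georghiades, and Shamai \cite[Theorem~3]{ELGS} then found bounds on the secrecy capacity that are never more than half a bit apart. Their lower bound invokes the coding theorem of \cite{CV}, with an auxiliary variable suggested by a linear deterministic model. Their upper bound combines a general single-letter converse with an inequality of Thomas \cite{Tho}. Later, Goldfeld, Cuff, and Permuter \cite{GCP} recovered and strengthened the coding theorem of \cite{CV} for finite alphabets, using a likelihood encoder and a strong soft-covering lemma.

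In all of these schemes the interference influences which codeword is sent, and the analysis must control the effect of that choice on decoding and on secrecy. In this paper we remove that step. We fix the joint distribution of the message and the codeword to be that of an ordinary wiretap code \cite{Wyn,LH}, and let the interference affect only how this pair is \emph{coupled} with it. Neither receiver can see the coupling, so only the power constraint remains to be checked. It follows from the entropy estimate that already proves secrecy, by a transportation inequality whose few lines of proof we include. The resulting argument uses none of the results of \cite{MVL,CV,ELGS,Tho,GCP}.

Two earlier ideas are close to ours. Goldfeld and Permuter \cite{GPe} turned wiretap codes into Gel'fand--Pinsker codes by regarding the eavesdropper's output as the state. They work with finite alphabets and require that output to be nearly i.i.d.\ in total variation. Also, the output of a good channel code is close to i.i.d.\ in normalized divergence \cite{SV,PV}, and Polyanskiy and Wu \cite{PW} combined this fact with Talagrand's inequality \cite{Tal} to prove a converse for the interference channel. Our contribution is to use that combination to \emph{build the encoder}, which makes the passage from wiretap codes to dirty-paper codes exact.

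Sec.~\ref{sec:dpc} describes the coupling encoder, and Sec.~\ref{sec:sdpc} uses it to prove the half-bit theorem. Sec.~\ref{sec:ldet}, which is independent of these two sections, treats the linear deterministic model. Sec.~\ref{sec:con} contains closing remarks.

\section{Writing on Dirty Paper}\label{sec:dpc}
\subsection{Gaussian Model}
We write signals as vectors of block length $n$. Logarithms are natural, so half a bit is $\frac12\log2$. The legitimate receiver observes
\begin{equation}
Y_1=h_1X+g_1S+N_1
\label{eq:y1}
\end{equation}
where the interference $S$ and the noise $N_1$ are standard Gaussian vectors, and $S$, $N_1$, and the message $W$ are independent. The transmitter chooses $X$ from $(W,S)$, possibly at random, subject to $\E\|X\|^2\le n$. By changing the signs of $X$ and $S$ we may assume that $h_1,g_1\ge0$. Put
\[
P:=h_1^2+g_1^2,\qquad \Cg(t):=\tfrac12\log(1+t).
\]

\subsection{A Coupling Encoder}
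Suppose that $h_1>0$. Let $(W,U)$ be any message--codeword pair that takes finitely many values and satisfies $\|U\|^2=nP$. We want the noiseless signal $h_1X+g_1S$ to play the role of $U$. To find the power needed, fix $0<\rho<1$ and consider the fictitious observation
\begin{equation}
V:=\frac{\rho}{\sqrt P}\,U+\sqrt{1-\rho^2}\,Z
\label{eq:V}
\end{equation}
where $Z$ is standard Gaussian and independent of $(W,U)$. Since $\E\|V\|^2=n$, the \emph{entropy deficit}
\begin{equation}
\Delta:=\frac n2\log(2\pi e)-h(V|W)
\label{eq:Delta}
\end{equation}
is nonnegative. The following form of Talagrand's inequality \cite{Tal} says that a small deficit makes $V$ close to a copy of the interference. It is proved in the Appendix.

\begin{lemma}\label{lem:T}
There is a function $\tilde S$ of $(W,V)$ that is standard Gaussian, is independent of $W$, and satisfies $\E\|V-\tilde S\|^2\le2\Delta$.
\end{lemma}

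\begin{proposition}\label{prop:enc}
There is an encoder for which $(W,h_1X+g_1S)$ has exactly the distribution of $(W,U)$, and
\begin{equation}
h_1\sqrt{\frac{\E\|X\|^2}{n}}\le
\sqrt{P+g_1^2-2\rho g_1\sqrt P}+g_1\sqrt{\frac{2\Delta}{n}}.
\label{eq:pow}
\end{equation}
\end{proposition}

\begin{IEEEproof}
On seeing $(W,S)=(w,s)$, the transmitter draws a codeword $u$ from the conditional distribution of $U$ given $(W,\tilde S)=(w,s)$, and sends $X=(u-g_1s)/h_1$. Since $(W,S)$ and $(W,\tilde S)$ have the same distribution, so do $(W,S,h_1X+g_1S)$ and $(W,\tilde S,U)$. In particular, $h_1X$ is distributed as
\begin{equation}
U-g_1\tilde S=(U-g_1V)+g_1(V-\tilde S).
\label{eq:split}
\end{equation}
By \eqref{eq:V}, $\E\|U-g_1V\|^2=n(P+g_1^2-2\rho g_1\sqrt P)$. Now \eqref{eq:pow} follows from Lemma~\ref{lem:T} and the triangle inequality in $L^2$.
\end{IEEEproof}

\section{Secret Writing on Dirty Paper}\label{sec:sdpc}
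\subsection{Degraded Gaussian Model}
We add to \eqref{eq:y1} an eavesdropper who observes
\begin{equation}
Y_2=\beta Y_1+N
\label{eq:y2}
\end{equation}
where $|\beta|\le1$ and $N\sim\mathcal N(0,(1-\beta^2)I)$ is independent of everything else. Thus $Y_2=\beta(h_1X+g_1S)+N_2$, with $N_2:=\beta N_1+N$ standard Gaussian. A rate $R$ is achievable if a uniform message with $\lceil e^{nR}\rceil$ values can be decoded from $Y_1$ with vanishing error probability while $I(W;Y_2)=o(n)$. The secrecy capacity $C_s$ is the supremum of the achievable rates. Define
\begin{align*}
a&:=\Cg(h_1^2), & b&:=\Cg(2P)-\Cg(2\beta^2P),\\
c&:=\frac12\log\frac{(1+P)h_1^2}{P}, & d&:=\Cg(P)-\Cg(\beta^2P),
\end{align*}
with $c:=-\infty$ if $h_1=0$, and write $x^+:=\max\{x,0\}$.

\begin{theorem}[{\cite[Theorem~3]{ELGS}}]\label{thm:main}
For all $h_1$, $g_1$, and $|\beta|\le1$, the secrecy capacity of the channel \eqref{eq:y1}, \eqref{eq:y2} satisfies
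\[
\left(\min\{c,d\}\right)^+\le C_s\le\min\{a,b\},
\]
and the two bounds differ by at most half a bit.
\end{theorem}

We use Shannon's random coding theorem \cite{Sha} in the following form. Fix $t>0$, and draw $K_n$ codewords independently and uniformly from the sphere of radius $\sqrt{nt}$ in $\mathbb R^n$. Send a uniformly chosen codeword through standard Gaussian noise. If $\limsup\frac1n\log K_n<\Cg(t)$, then the error probability of maximum-likelihood decoding, averaged over the codebook, tends to zero. By a diagonal argument, the same conclusion holds for some sequence with $\frac1n\log K_n\to\Cg(t)$.

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Lower bound.} Let $0<R<\min\{c,d\}$; in particular, $h_1>0$. Observe that
\begin{gather*}
\min\{c,d\}=\tfrac12\log\left[(1+P)(1-\rho_0^2)\right],\\
\rho_0^2:=\max\left\{\frac{g_1^2}{P},\frac{\beta^2P}{1+\beta^2P}\right\}.
\end{gather*}
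Take $\rho$ slightly larger than $\rho_0\ge0$, and let $t:=\rho^2/(1-\rho^2)$ be the signal-to-noise ratio of \eqref{eq:V}. Then $\Cg(t)=-\frac12\log(1-\rho^2)$, and
\begin{equation}
R+\Cg(t)<\Cg(P),\qquad t\ge\beta^2P,\qquad \rho\sqrt P>g_1.
\label{eq:three}
\end{equation}

Draw an array of codewords $u(w,j)$ independently and uniformly from the sphere of radius $\sqrt{nP}$. The array has $\lceil e^{nR}\rceil$ rows and $L$ columns, where $L$ is given by Shannon's theorem with $\frac1n\log L\to\Cg(t)$. Let $(W,J)$ be uniform and $U:=u(W,J)$. Apply Shannon's theorem to the whole array, using the first condition in \eqref{eq:three}, and also to a single row. The sum of the two error probabilities has vanishing mean. We may therefore fix an array for which, with vanishing error probability,
\begin{itemize}
\item $(W,J)$ can be decoded from $U+N_1$, and
\item $J$ can be decoded from $(W,V)$.
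\end{itemize}
By the second property and Fano's inequality,
\begin{align*}
h(V|W)&=h(V|W,J)+I(J;V|W)\\
&\ge\frac n2\log\left[2\pi e(1-\rho^2)\right]+\log L-o(n)\\
&=\frac n2\log(2\pi e)-o(n).
\end{align*}
That is, $\Delta=o(n)$.

Now use the encoder of Proposition~\ref{prop:enc}. The pair $(W,Y_1)$ is distributed as $(W,U+N_1)$, so the message is decoded reliably. The pair $(W,Y_2)$ is distributed as $(W,\beta U+N_2)$. Since $t\ge\beta^2P$, the observation $\beta U+N_2$ can be simulated by scaling $V$ and adding independent noise. Hence
\[
I(W;Y_2)\le I(W;V)=h(V)-h(V|W)\le\Delta=o(n).
\]
Finally, we check the power. If $g_1=0$, the right side of \eqref{eq:pow} equals $h_1$. If $g_1>0$, then $\rho\sqrt P>g_1$ gives
\begin{equation}
P+g_1^2-2\rho g_1\sqrt P<P-g_1^2=h_1^2,
\label{eq:slack}
\end{equation}
so the right side of \eqref{eq:pow} is less than $h_1$ for large $n$. Thus $R$ is achievable.

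\emph{Upper bound.} As in \cite{ELGS}, we first reveal $S$ to the receiver and then treat $h_1X+g_1S$ as the channel input. For any achievable $R$, Fano's inequality and the independence of $W$ and $S$ give
\[
nR-o(n)\le I(W;Y_1|S)\le h(h_1X+N_1)-h(N_1)\le na.
\]

Next, put $U:=h_1X+g_1S$ and $p:=\E\|U\|^2/n\le2P$. Secrecy and the Markov chain $W\to U\to Y_1\to Y_2$ give
\begin{align*}
nR-o(n)&\le I(W;Y_1)-I(W;Y_2)=I(W;Y_1|Y_2)\\
&\le I(U;Y_1|Y_2)=I(U;Y_1)-I(U;Y_2)\\
&=h(Y_1)-h(Y_2).
\end{align*}
The channel \eqref{eq:y2} maps $Q_1:=\mathcal N(0,(1+p)I)$ to $Q_2:=\mathcal N(0,(1+\beta^2p)I)$. By data processing, $D(P_{Y_2}\|Q_2)\le D(P_{Y_1}\|Q_1)$. Since $Y_k$ and $Q_k$ have the same second moment, $D(P_{Y_k}\|Q_k)=h(Q_k)-h(Y_k)$. Therefore
\[
h(Y_1)-h(Y_2)\le\frac n2\log\frac{1+p}{1+\beta^2p}\le nb,
\]
because the ratio is nondecreasing in $p$.

\emph{Gap.} From $1+h_1^2\le2\max\{1,h_1^2\}$ and $c\ge\frac12\log h_1^2$ we get $a\le c^++\frac12\log2$. From $\Cg(2P)\le\Cg(P)+\frac12\log2$ we get $b\le d+\frac12\log2$. Since $d\ge0$, the lower bound equals $\min\{c^+,d\}$, and the theorem follows. \hfill\IEEEQED

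\subsection{Almost-Sure Power Constraint}
Theorem~\ref{thm:main} also holds if $\|X\|^2\le n$ is required with probability one. The upper bound is unaffected. For the lower bound, let $\epsilon_n$ be the probability that the encoder above produces $\|X\|^2>n$. If $g_1=0$, then $\epsilon_n=0$. Otherwise, divide the squared norms of the two terms in \eqref{eq:split} by $n$. The first converges in probability to the left side of \eqref{eq:slack} by the law of large numbers, and the second converges to zero in mean. Hence $\epsilon_n\to0$.

Send $0$ whenever $\|X\|^2>n$. This adds at most $\epsilon_n$ to the error probability. If $B$ is the indicator of that event and $Y_2'$ is the new output of the eavesdropper, then $Y_2'=Y_2$ when $B=0$, so
\begin{align*}
I(W;Y_2')&\le I(W;Y_2)+H(B)+I(W;Y_2'|Y_2,B)\\
&\le I(W;Y_2)+\log2+\epsilon_nH(W)=o(n).
\end{align*}

\section{Linear Deterministic Model}\label{sec:ldet}
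In the linear deterministic model of \cite{ELGS}, the interference and the eavesdropper play symmetric roles, and an exact coupling exists for a single channel use. The gains are nonnegative integers $n_1,m_1,n_2,m_2$ with maximum $q$. At each channel use, the input is a bit string $(x_1,\dots,x_q)$, and the interference is a fresh uniform bit string $(s_1,\dots,s_q)$, known non-causally at the transmitter. The output $Y_k$, $k=1,2$, consists of the bits
\[
x_{n_k-i}\oplus s_{m_k-i},\qquad 0\le i<q,
\]
where $x_j=s_j=0$ for $j\le0$. In this section rates are in bits, and $\delta_k:=n_k-m_k$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{ELGS}}]\label{thm:ldet}
The secrecy capacity of this channel is
\[
C_s=\begin{cases}
(n_1-n_2)^+, & \delta_1=\delta_2,\\
\max\{m_1,n_1-n_2+m_2\}, & \delta_1\ne\delta_2,\ \delta_1,\delta_2>0,\\
n_1, & \text{otherwise.}
\end{cases}
\]
It is achieved with block length one, zero error, and zero leakage.
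\end{theorem}

\begin{IEEEproof}
Let $\mathcal A_1$, $\mathcal A_2$, and $\mathcal S$ be the spaces of linear forms in $(x,s)$ spanned by the bits of $Y_1$, $Y_2$, and $S$. Put $r(\mathcal B):=\dim\mathcal A_1-\dim(\mathcal A_1\cap\mathcal B)$ and $r:=\min\{r(\mathcal S),r(\mathcal A_2)\}$. We first show that $C_s=r$.

For the converse, let $(Z,\mathcal B)$ be $(S,\mathcal S)$ or $(Y_2,\mathcal A_2)$. Given $Z$, each use of the channel leaves at most $2^{r(\mathcal B)}$ possible values for $Y_1$. Over $n$ uses,
\[
I(W;Y_1)\le I(W;Z)+H(Y_1|Z)\le o(n)+nr(\mathcal B).
\]

For achievability we use coset coding \cite{OW}. There is an $r$-dimensional subspace $\mathcal K\subseteq\mathcal A_1$ that meets both $\mathcal S$ and $\mathcal A_2$ trivially. Indeed, while $\dim\mathcal K<r$, the subspaces $\mathcal K+(\mathcal A_1\cap\mathcal S)$ and $\mathcal K+(\mathcal A_1\cap\mathcal A_2)$ are proper in $\mathcal A_1$. Two proper subspaces cannot cover a vector space, so we can adjoin a form outside both. Let $(X,S)$ be uniform, and let $W$ list the values of a basis of $\mathcal K$. Then $W$ is a function of $Y_1$. Linearly independent forms take independent uniform values, so $W$ is uniform, independent of $S$, and independent of $Y_2$. The transmitter realizes this joint distribution by drawing $X$ conditionally on $(W,S)$.

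It remains to compute $r$. Deleting the $s$-terms maps $\mathcal A_1$ onto the span of $x_1,\dots,x_{n_1}$ with kernel $\mathcal A_1\cap\mathcal S$, so $r(\mathcal S)=n_1$. The nonzero forms $x_j\oplus s_{j-\delta_k}$ with $j\le n_k$ are a basis of $\mathcal A_k$. If $\delta_1=\delta_2$, the two bases are nested and $r(\mathcal A_2)=(n_1-n_2)^+$.

Suppose that $\delta_1\ne\delta_2$. If a form in $\mathcal A_k$ involves both $x$ and $s$, its largest $x$-index minus its largest $s$-index is $\delta_k$. Hence every form in $\mathcal A_1\cap\mathcal A_2$ involves only $x$ or only $s$. The forms of these two kinds in $\mathcal A_k$ are spanned by $\{x_j:j\le\delta_k\}$ and $\{s_j:j\le-\delta_k\}$, respectively. If $\delta_1,\delta_2>0$, then $\dim\mathcal A_1=n_1$ and
\[
r(\mathcal A_2)=n_1-\min\{\delta_1,\delta_2\}=\max\{m_1,n_1-n_2+m_2\}.
\]
Otherwise $\mathcal A_1\cap\mathcal A_2\subseteq\mathcal S$, and so $r=r(\mathcal S)=n_1$.
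\end{IEEEproof}

\section{Concluding Remarks}\label{sec:con}
The proof explains the form of the lower bound in Theorem~\ref{thm:main}. For $h_1\ne0$, it equals
\[
\left[\Cg(P)-\Cg\left(\max\{\beta^2P,\,g_1^2/h_1^2\}\right)\right]^+.
\]
This is the secrecy capacity of an ordinary Gaussian wiretap channel in which the interference acts as a second eavesdropper, with signal-to-noise ratio $g_1^2/h_1^2$.

The Gaussian bounds and the weak secrecy criterion are those of \cite{ELGS}, and we have not tightened either. The Gaussian argument relies on both outputs depending on $(X,S)$ only through $h_1X+g_1S$. Without this property the eavesdropper can observe the coupling, and a further argument would be needed.

\appendix[Proof of Lemma~\ref{lem:T}]
We follow Talagrand's argument \cite{Tal}. First let $A$ be a real random variable whose distribution is a finite mixture of nondegenerate Gaussians, with density $f$ and distribution function $F$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Then $G:=\Phi^{-1}(F(A))$ is standard Gaussian, and $A=T(G)$, where $T:=F^{-1}\circ\Phi$ is smooth, $T'>0$, and $f(T)\,T'=\varphi$. Hence
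\begin{align}
h(A)-\tfrac12\log(2\pi e)&=\E\log T'(G)\nonumber\\
&\le\E\,T'(G)-1=\E[AG]-1.
\label{eq:scalar}
\end{align}
The last step is Gaussian integration by parts. Since $T$ is increasing, it is justified by Tonelli's theorem applied to $\E[G\,(T(G)-T(0))]$.

Given $(W,V_1,\dots,V_{i-1})$, the coordinate $V_i$ is a mixture of this kind. Let $F_i$ be its conditional distribution function, and put $\tilde S_i:=\Phi^{-1}(F_i(V_i))$. Then $\tilde S_i$ is standard Gaussian and independent of $(W,V_1,\dots,V_{i-1})$, which determines $\tilde S_1,\dots,\tilde S_{i-1}$. So $\tilde S$ is a standard Gaussian vector independent of $W$.

Apply \eqref{eq:scalar} conditionally, average, and sum over $i$. The chain rule for entropy gives $-\Delta\le\E\langle V,\tilde S\rangle-n$. Therefore
\[
\E\|V-\tilde S\|^2=2n-2\,\E\langle V,\tilde S\rangle\le2\Delta.
\]

\end{document}
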